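# A Short Inductive Proof of the Hogwild Double Greedy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hogwild bidirectional (double) greedy maximizes a non-negative submodular function $F$ with threads that may read stale data. Pan et al. showed that, when each decision uses a fresh random draw, its expected value is at least $\frac12F^*-\frac14\sum_iE[\rho_i]$. Here $F^*$ is the optimum and $\rho_i$ bounds the error in the $i$th pair of marginal gains. Their proof has six sign cases. We prove the same theorem by one short induction, in which the true gains cancel before any sign is examined. Under the same assumptions, a further calculation replaces $1/4$ by $9/64$.

## 1 Introduction

The randomized bidirectional greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [2] is a $1/2$-approximation for unconstrained maximization of a non-negative submodular function. Pan, Jegelka, Gonzalez, Bradley and Jordan [1] run it on many threads without coordination. Their main approximation result, Theorem 6.1, bounds the cost of the resulting stale reads.

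Their proof follows a sequence of hybrids between the optimum and the output, imports a lemma from [2], and telescopes a one-step inequality. That inequality is checked in six cases, according to the signs of the true and the estimated gains.

This note makes two contributions.

1. We give a self-contained proof of the theorem at full strength (Theorem 4.1). It uses submodularity once in the induction and ends in a single non-negative product.
2. We show that the same induction gives the constant $9/64$ (Theorem 4.3). The short proof does not depend on this refinement.

The quantity we track is that of [2]. The simplification lies in the treatment of the error. We charge each step the error of the move it *actually makes*, so that true gain plus charge equals estimated gain. Only the estimates then remain. They determine the coin, and they bound every marginal value that the proof needs.

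## 2 Submodular maximization

Let $V$ be a set of $n$ elements. Throughout, $F:2^V\to\mathbb R$ is submodular: for each $e$, the marginal value $F(Y\cup e)-F(Y)$ is non-increasing in $Y\subseteq V\setminus e$. Write $F^*=\max_YF(Y)$ and $[t]_+=\max\{t,0\}$.

Bidirectional greedy keeps two sets $A\subseteq B$. The *true gains* of an undecided element $e\in B\setminus A$ are
$$a=F(A\cup e)-F(A),\qquad b=F(B\setminus e)-F(B).$$
We let the algorithm act on overestimates of them.

**Definition 2.1.** A *run from $(A,B)$* repeats the following step until $A=B$.

1. An adversary, who knows the past but no future coin, names an element $e\in B\setminus A$ and estimates $\hat a\ge a$ and $\hat b\ge b$.
2. Set
$$x=[\hat a]_+,\qquad y=[\hat b]_+,\qquad p=\frac{x}{x+y},\qquad q=1-p.\tag{1}$$
If $x=y=0$, any $p\in[0,1]$ may be used.
3. With probability $p$, add $e$ to $A$ and charge $\hat a-a$. Otherwise, delete $e$ from $B$ and charge $\hat b-b$.

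We write $S$ for the final set and $R\ge0$ for the total charge.

The serial algorithm is the run from $(\emptyset,V)$ with exact estimates, so it has $R=0$. In the notation of [1], the numbers $a,b,\hat a,\hat b$ are $\Delta_+,\Delta_-,\Delta_+^{\max},\Delta_-^{\max}$.

## 3 Hogwild for arbitrary submodular $F$

**Algorithm 1 (hogwild bidirectional greedy [1]).** The threads share two sets, initially $\hat A=\emptyset$ and $\hat B=V$. Each element $e$ is handled once, by some thread, as follows.

1. Read views $\hat A_e$ and $\hat B_e$ of the shared sets. Other threads may write during the read.
2. Compute $\hat a=F(\hat A_e\cup e)-F(\hat A_e)$ and $\hat b=F(\hat B_e\setminus e)-F(\hat B_e)$, and obtain $p$ from (1).
3. Draw $u_e$ uniformly from $[0,1)$.
4. If $u_e<p$, add $e$ to $\hat A$. Otherwise, delete $e$ from $\hat B$.

The output $A_{hog}$ is the final $\hat A$. (The pseudocode in [1] has a misprinted $\Delta_+^{\min}$ in the denominator of $p$. Rule (1) is the one analyzed there.)

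As in [1], we order the elements by the times of their draws. We make explicit the assumption that draws are *fresh*: each is uniform conditionally on everything before it, including which element draws next. The schedule is otherwise arbitrary.

Just before a draw, let $A$ consist of the elements whose draws have said "add". Let $B$ consist of all elements except those whose draws have said "delete". These sets count a decision whether or not it has been written yet, and they define the true gains of the element about to draw. The next observation is from [1], and we include its proof.

**Lemma 3.1.** *Algorithm 1 is a run from $(\emptyset,V)$ with $S=A_{hog}$.*

*Proof.* A thread reads before its draw and writes after it. Every write seen by $e$ therefore comes from an earlier draw, so $\hat A_e\subseteq A$ and $\hat B_e\supseteq B$. Submodularity gives $\hat a\ge a$ and $\hat b\ge b$. Freshness gives the required probabilities, and at the end $\hat A=A=B$. □

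Nothing else about the algorithm is used below. The analysis thus covers any implementation that produces overestimates, including the one for separable sums in [1].

## 4 Analysis of the algorithm

### 4.1 Approximation of hogwild bidirectional greedy

**Theorem 4.1** ([1, Theorem 6.1]). *Let $F$ be non-negative and submodular, not necessarily monotone, and run Algorithm 1 with fresh draws. For each $i$, let $\rho_i$ be any random variable that is at least both $\hat a-a$ and $\hat b-b$ at the $i$th draw. Then*
$$E[F(A_{hog})]\ \ge\ \frac12F^*-\frac14\sum_{i=1}^nE[\rho_i].$$

We prove a statement about all starting pairs, which can serve as its own induction hypothesis.

**Lemma 4.2.** *If $A\subseteq X\subseteq B$, every run from $(A,B)$ satisfies*
$$E[4F(S)+R]\ \ge\ F(A)+F(B)+2F(X).$$

*Proof.* We induct on $|B\setminus A|$. If $A=B$, the two sides are equal. Otherwise, condition on the first step's $e,\hat a,\hat b,p$, and put $m=F(X\cup e)-F(X\setminus e)$. Since $A\subseteq X\setminus e\subseteq B\setminus e$, submodularity gives
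$$-y\ \le\ -\hat b\ \le\ -b\ \le\ m\ \le\ a\ \le\ \hat a\ \le\ x.\tag{2}$$
The coin satisfies
$$py=qx,\qquad p\hat a=px,\qquad q\hat b=qy.\tag{3}$$
The first identity follows from (1). For the second, $\hat a<0$ forces $\hat b>0$ by (2), and hence $p=0$. The third is symmetric.

After the first coin, what remains is a run from a smaller pair. Apply the induction hypothesis to it, with $X\cup e$ if $e$ was added and with $X\setminus e$ if $e$ was deleted:
$$\begin{aligned}
E[4F(S)+R]\ &\ge\ p\,\big[\hat a-a+F(A\cup e)+F(B)+2F(X\cup e)\big]\\
&\qquad+q\,\big[\hat b-b+F(A)+F(B\setminus e)+2F(X\setminus e)\big]\\
&=\ F(A)+F(B)+px+qy+2\big[pF(X\cup e)+qF(X\setminus e)\big].
\end{aligned}$$
The last bracket equals $F(X)+pm$ or $F(X)-qm$. By (2) and (3), both are at least $F(X)-py=F(X)-qx$. The right side therefore exceeds $F(A)+F(B)+2F(X)$ by at least
$$px+qy-py-qx=(p-q)(x-y).$$
This is non-negative, because $x-y=(p-q)(x+y)$. □

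*Proof of Theorem 4.1.* By Lemma 3.1, we may apply Lemma 4.2 with $A=\emptyset$, $B=V$ and $X$ optimal. Now use $F(\emptyset),F(V)\ge0$ and $R\le\sum_i\rho_i$, and divide by 4. □

**Example: max graph cut.** The charge $R$ can be more informative than $\sum_i\rho_i$. Let $F$ be the cut function of an undirected graph with non-negative weights, and let $w(e,Y)$ be the total weight of the edges from vertex $e$ to $Y$. Then
$$\hat a-a=2w(e,A\setminus\hat A_e),\qquad \hat b-b=2w(e,\hat B_e\setminus B).$$
Hence $R=2W$, where $W$ is the weight of the *uncut* edges whose later endpoint did not see the earlier endpoint's write. Lemma 4.2 gives $E[F(A_{hog})]\ge\frac12F^*-\frac12E[W]$.

### 4.2 A smaller constant

The proof above discards the product $(p-q)(x-y)$, and it bounds $m$ by the estimates rather than by the true gains. Recovering both losses improves the theorem.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1,*
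$$E[F(A_{hog})]\ \ge\ \frac12F^*-\frac9{64}\sum_{i=1}^nE[\rho_i].$$

The calculation is in Appendix A.

## 5 Related Work

**Same bound.** The only earlier proof of Theorem 4.1 that we know is in [1]. Its six cases are replaced here by (2) and (3). The lemma it imports, $a+b\ge0$, is part of (2). The induction takes the place of its indexed hybrid sequence and its telescoping sum.

**Same invariant, exact gains.** The combination $F(A)+F(B)+2F(X)$ is due to Buchbinder et al. [2], as is the comparison of expected gain with twice the expected loss. Unrolling our induction turns $X$ into their hybrid solution.

Buchbinder and Feldman [3] give a compact form of that analysis, which still uses the hybrid sequence and treats zero, negative and non-negative gains separately. Hajiaghayi [4, Lemma 3.1] states a weighted version for an arbitrary interval of sets and an arbitrary comparator. This includes Lemma 4.2 for the serial algorithm, and his proof also treats negative gains separately. Ene and Nguyen [5, Section 3] summarize the serial argument for non-negative gains, and the slack they display is half of our final product. None of these arguments addresses stale gains.

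**Similar viewpoint, different problem.** Roughgarden and Wang [6] and Niazadeh, Roughgarden and Wang [7] view each step of double greedy as a game against an adversary, in online and continuous settings respectively. Definition 2.1 adopts that view. Bhawalkar et al. [8] show that double greedy loses $O(n\varepsilon)$ when every oracle value is accurate to within $\varepsilon$.

## 6 Discussions

The hogwild guarantee rests on two facts. The estimates bound the marginal value of $e$ on every set still reachable, and the coin balances the two resulting losses, $py=qx$. Staleness needs no argument of its own beyond the charge.

With $R=0$, Lemma 4.2 gives the serial $1/2$ guarantee. Pan et al. transfer that guarantee to their concurrency-control algorithm by a separate serial-equivalence argument, which we do not revisit. We also leave open whether $9/64$ is the best constant for actual executions of Algorithm 1.

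## A Proof of the smaller constant

**Lemma A.1.** *Lemma 4.2 remains true if each step is instead charged $\frac9{16}\rho$, where $\rho=\max\{\hat a-a,\ \hat b-b\}$.*

*Proof.* We repeat the induction, keeping its notation and the relations (2) and (3). With the new charge, the inductive step requires
$$D:=pa+qb+2\big[pF(X\cup e)+qF(X\setminus e)-F(X)\big]\ \ge\ -\tfrac9{16}\rho.$$
The bracket is $-qm\ge-qa$ if $e\in X$, and $pm\ge-pb$ otherwise. Swapping $(a,\hat a,x,p)$ with $(b,\hat b,y,q)$ exchanges these two bounds, so it suffices to treat the first. Then
$$D\ \ge\ \big[p\hat a+q\hat b-2q\hat a\big]-\big[(p-2q)(\hat a-a)+q(\hat b-b)\big].$$

Put $d=p-q$. By (2), both errors lie in $[0,x+y]$, so $\rho\le x+y$. By (3) and $\hat a\le x$, the first bracket is at least
$$px+qy-2qx=d^2(x+y)\ \ge\ d^2\rho.$$
The second bracket is at most $([p-2q]_++q)\rho=\max\{d,q\}\,\rho$. Finally, since $q=(1-d)/2$,
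$$d-d^2\le\tfrac14,\qquad q-d^2=\tfrac9{16}-\big(d+\tfrac14\big)^2\le\tfrac9{16}.$$
Hence $D\ge-\frac9{16}\rho$. □

*Proof of Theorem 4.3.* Argue as for Theorem 4.1, using Lemma A.1. The total charge is now at most $\frac9{16}\sum_i\rho_i$. □

For arbitrary overestimates, the constant in Lemma A.1 cannot be lowered. Take $A=\emptyset$ and $X=B=\{e\}$, with $F(\emptyset)=0$, $F(\{e\})=3$, $\hat a=3$ and $\hat b=5$. Then $p=3/8$ and $\rho=8$, and both sides of the inequality equal 9.
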